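# Unsupervised Automata Learning via Universal Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsupervised automata learning asks for a small deterministic finite automaton (DFA) that accepts a prescribed share of an unlabeled sample. We study how large this automaton has to be. For words of length at most $m$, we show that $m^{o(1)}$ states suffice to meet any feasible share up to a vanishing tolerance, whatever the size of the sample and of the alphabet. This follows from a general theorem: one random DFA with $m^{o(1)}$ states, drawn without seeing any input, sends any two given distinct words of length at most $m$ to different states with high probability. The best published bound has order $m^{1/4+o(1)}$, even for an automaton tailored to a single pair of words.

## 1 Introduction

Automata learning usually relies on labeled words or on a teacher. Lutz et al. [10] proposed to do without both. In their *two-bound* setting, the learner receives unlabeled words and an estimate of how many are anomalous. It returns a smallest DFA whose number of accepted words agrees with the estimate.

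The size of this DFA determines how many optimization problems their algorithm solves, how large these problems become, and which anomalies the result can express. Lutz et al. bound it by the size of the prefix tree, yet two states sufficed in all of their experiments. This raises the question of how complex an automaton unlabeled data can force.

For a sample of two words, one of which is to be accepted, this is the separating words problem. Bounds for that problem do not carry over to large samples, because an automaton tailored to one pair may send nearly all other words to a single state. We need an automaton that works for almost all pairs at once.

We make three contributions. First, we construct universal hash families of DFAs with $m^{o(1)}$ states (Theorem 2). These are one-pass fingerprints with $o(\log m)$ bits of memory and no access to the position in the input. Second, we deduce that two-bound learning with a small tolerance always has solutions of this size (Theorem 1), although polylogarithmic size does not suffice. Third, we show that an automaton drawn without seeing the data already approximates the distance-based objective of [10] within a constant factor.

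**Related Work.** The separating words problem is due to Goralčík and Koubek [7]. Up to logarithmic factors, Robson [13] obtained $m^{2/5}$ states, Chase [4] obtained $m^{1/3}$, and Bathie [1] obtained $m^{1/4}$. All three choose the automaton after seeing both words. For automata chosen in advance, the best bound we know of is $\widetilde O(\sqrt m)$, obtained by randomizing the counting argument in [4, Section 3]. Xu and Regan [16] proved a lower bound of $\exp(\Omega(\sqrt{\log m}))$. Learning from counts has also been studied for its computational complexity [2, 6].

We borrow several ideas. Combining a modular counter with aperiodic windows is due to Robson and Chase, and Bathie uses one counter at several scales. Universal hashing and fingerprints go back to [3, 8]. Cutting a text according to its content, with separate treatment of repetitions, is familiar from [9, 11]. We also use heavy paths [15] and cycle detection by distinguished points [12].

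## 2 Preliminaries

A *sample* $\mathcal S$ is a finite multi-set of words over a finite alphabet. Its words are counted with multiplicity. A *factor* is a contiguous subword. A nonempty word $v$ is *primitive* if it is not a proper power, and $v^\infty=vvv\cdots$. We identify an interval of positions with the factor it carries. The state of a DFA *at* position $i$ is its state after reading $i$ letters.

Besides the inequalities of Markov, Chebyshev and Chernoff, we use three standard facts.

- A word of length at least $d+d'$ with periods $d$ and $d'$ has period $\gcd(d,d')$ (Fine–Wilf [5]).
- A nonzero polynomial of degree $d$ over $\mathbb Z_q$, with $q$ prime, vanishes at a random point with probability at most $d/q$ (Schwartz–Zippel [14]).
- A random prime in $(P,2P]$ divides a given integer in $[1,m]$ with probability $O((\log m)/P)$.

## 3 Problem Formulation

**Problem 1 (Two-Bound DFA Learning [10]).** Given a sample $\mathcal S$ and bounds $0\le\ell\le u\le|\mathcal S|$, find a DFA that accepts between $\ell$ and $u$ words of $\mathcal S$.

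Very narrow bounds can force large automata for a trivial reason.

*Example 1.* Let $\mathcal S=\{a^j: m/2<j\le m\}$. If a DFA with $n\le m/2$ states accepts one of these words, it accepts at least $\lfloor|\mathcal S|/n\rfloor$ of them. Hence $\ell=u=1$ requires more than $m/4$ states.

A small tolerance removes this obstacle for every sample.

**Theorem 1.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $m$. Let $\mathcal S$ be a sample of words of length at most $m$, and let $d=m^{-c}|\mathcal S|$.*

*(a) If some DFA accepts between $\ell$ and $u$ words of $\mathcal S$, then a DFA with at most $m^\varepsilon$ states accepts between $\ell-d$ and $u+d$ of them.*

*(b) If no word occurs more than $d$ times and $u-\ell\ge3d$, then Problem 1 has a solution with at most $m^\varepsilon$ states.*

We derive this from our main result.

**Theorem 2.** *For every $\varepsilon>0$ there is $c>0$ such that, for all large $m$ and every alphabet, there is a distribution on DFAs with at most $m^\varepsilon$ states under which any two distinct words of length at most $m$ reach the same state with probability at most $m^{-c}$.*

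*Proof (of Theorem 1).* Let $\theta^2$ be the collision bound of Theorem 2. Give each word its frequency in $\mathcal S$ as its mass. Call it heavy if its mass is at least $\theta$, and light otherwise.

The words that collide with a different heavy word have expected total mass at most $\theta$. The sum over all states of the squared light mass has expectation at most $2\theta$. Fix a DFA for which both quantities are at most $3\theta$.

Let $X$ be the language of the given solution. Accept every state reached by a heavy word of $X$. This matches the heavy mass of $X$ up to $3\theta$. The states reached by no heavy word have mass at most $\sqrt{3\theta}$ each, and together they hold all but $3\theta$ of the light mass. Accept them one by one until the light mass of $X$ is reached or none is left. The total error is $O(\sqrt\theta)$, which gives (a) after decreasing $c$.

For (b), adding words one by one yields a finite language whose count lies in $[\ell+d,u-d]$. Apply (a). ∎

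*Remark 1.* Polylogarithmic size is impossible. By [16, Theorem 1.1], for all large $n$ there are distinct binary words $x,y$ of length $n$ that no DFA with fewer than $\exp(c'\sqrt{\log n})$ states separates, where $c'>0$ is absolute. In such a DFA, $x$ and $y$ act alike from every state. For $n=\lfloor\sqrt m\rfloor$, it therefore accepts all or none of the $2^n$ words in $\{x,y\}^n$.

The distance-based objective of [10], which is to be minimized, is the sum of distances over ordered pairs of accepted words minus the sum over accepted–rejected pairs. Let $\mathrm{OPT}\le0$ be its minimum over DFAs of any size.

**Corollary 1.** *Draw a DFA from Theorem 2 and accept each state independently with probability $\alpha$. On any sample whose frequencies are at most $\theta$, the accepted share has mean $\alpha$ and variance at most $\theta+m^{-c}$. For $\alpha=1/4$, the expected distance-based objective on any sample is at most $(1/4-m^{-c})\,\mathrm{OPT}$.*

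*Proof.* The acceptance indicators of distinct words have covariance at most $\alpha(1-\alpha)m^{-c}$, which gives the first claim. Let $D$ be the sum of distances over all ordered pairs. Then $\mathrm{OPT}\ge-D/2$, while the expected objective is at most $(-1/8+3m^{-c}/8)D$. ∎

## 4 Cutting and Hashing Words

We prove Theorem 2 by building two kinds of automata in turn. A *cutter* cuts its input about once every $R$ letters. A *hash machine* notices a first difference within $R$ letters.

Cutters for all scales up to $R$ yield a hash machine, by splitting the input recursively. Conversely, a hash machine assigns nearly independent coin flips to different blocks. Waiting for $j$ heads in a row then gives a cutter that is $2^j$ times sparser, at little cost in states. The only expensive component is one modular counter, which all stages share.

Long repetitions disturb this plan, because every automaton eventually cycles on them. We therefore replace length by a weight that discounts repetitions, and add a device that detects where they end.

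### 4.1 Machines and Weights

Fix $0<\varepsilon<1$ and an integer function $\lambda$ with $\log_2m\le\lambda\le m^{o(1)}$. Put
$$G=\lceil m^{\varepsilon/20}\rceil,\qquad K=G^{20}.$$
Throughout, $m$ is large, inputs have length at most $m$, and constants may depend on $\varepsilon$. A quantity is *small* if it is bounded by a function $m^{o(1)}$ that does not depend on the alphabet, the words or the primes involved.

A *machine* assigns to each prime $p\in(K,2K]$ a random DFA with state set $\mathbb Z_p\times Q$, whose *size* $|Q|$ is small. The first component, the *clock*, increases by one with each letter. Machines that run together share the clock. *Restarting* a machine resets only its second component. All statements hold for every initial clock value, and $p$ is fixed in all probabilities until Section 5.4.

A set of primes is *rare* if it has at most $\sqrt K\,m^{o(1)}$ elements. We often use the following *averaging* argument. Suppose that nonnegative functions $\beta_i$ satisfy $\sum_p\beta_i(p)\le\sqrt K\,m^{o(1)}$ uniformly, as indicators of rare sets do. For any small $T$, any fixed weighted average of them is at most $1/T$ outside a rare set.

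A *cutter* is a machine whose visits to accepting states are called *cuts*. It has *rate* $\rho$ if, for every $p$ and every input, each position is a cut with probability at most $\rho$. Cuts divide the input into *blocks*. A block *starts at* the position preceding its first letter.

The *weight* $\|w\|$ is the least cost of building $w$ from letters, each of cost 1, by three operations:

- concatenation, which adds the costs;
- passing to a factor, which is free;
- raising to an arbitrary power, which multiplies the cost by $K$.

The empty word has weight 0. Weight is subadditive and monotone under factors, so a word has prefixes and suffixes of every smaller weight. The *periods* of a factor of $v^\infty$ are its intersections with the copies of $v$. All but the first and last are complete.

**Lemma 1.** *(a) Every word $w$ splits into single letters and* loops*, where a loop is a factor of $v^\infty$ for a primitive $v$, such that the number of single letters plus the sum of $K\|v\|$ over the loops is at most $\|w\|$.*

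*(b) If $v$ is primitive, then $\|v^e\|\ge\min(e,K)\|v\|/3$.*

*(c) For integers $\sigma,t\ge1$, every word $w$ of length at most $m$ has a set of at most $(3\sigma t)^{1/\varepsilon}\|w\|$ positions that contains the first $t$ cuts on $w$ of every DFA with at most $2K\sigma$ states, started anywhere.*

*Proof.* Part (a) follows by induction on the construction of $w$.

For (b), split $v^e$ as in (a). Suppose that a loop over $v'$ has length at least $2|v|$. Then it contains $v$, and Fine–Wilf gives $|v'|\ge|v|$. So $v$ is a factor of $v'v'$, and the loop costs at least $K\|v\|/2$. Otherwise every part meets at most three copies of $v$, so $e\|v\|\le3\|v^e\|$.

For (c), put $n=2K\sigma$. Keep the single letters and the first $nt+1\le3K\sigma t$ periods of each loop. The state in which a later period begins is also the initial state of at least $t$ complete kept periods. Hence a cut in a later period is preceded by at least $t$ cuts. Now recurse into the kept periods. Each has weight at most $\|v\|\le\|w\|/K$, so the depth is at most $1/\varepsilon$, and each level loses a factor $3\sigma t$. ∎

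For a class $\mathcal C$ of words of length at most $m$, we define two properties.

**Cut($\mathcal C$).** There is a small $\sigma$ such that, for each $W\ge1$, some cutter of size at most $\sigma$ and rate $\sigma/W$ satisfies the following. Each $w\in\mathcal C$ of weight $W$ has a rare set outside which any given occurrence of $w$, in any input, contains a cut with probability at least $1-1/\lambda$.

**Hash($\mathcal C$).** Some machine $H$ satisfies the following. Each $w\in\mathcal C$ has a rare set outside which any two inputs $w'a\cdots$ and $w'b\cdots$, with $w'$ a suffix of $w$ and $a\ne b$ letters, end in the same state of $Q$ with probability at most $1/\lambda$.

The rare sets depend on $w$ but not on its context. Both properties pass to the union of two classes by running two machines together. Whenever we assume either property, we take 20 independent copies, so the error is at most $\lambda^{-20}$.

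### 4.2 Thinning

Let $Z$ be a cutter and $H$ a hash machine. Group the blocks of $Z$ into *rounds* of $\lambda$ blocks, and regard the counter for this as part of the state of $Z$.

A *labeling* consists of an independent copy of $H$ and a random function $\varphi$ from the states of $Z$, including the clock, to $\lambda^{20}$ values. The label of a block has two entries: the value of $\varphi$ at its start, and the result of $H$ restarted on the block. Once $Z$ is fixed, two blocks are *distinguishable* if their labels agree with probability at most $\lambda^{-20}$. This holds whenever they start in different states. Two rounds are distinguishable if their $s$-th blocks are distinguishable for every $s$.

To *thin $Z$ by $2^j$*, where $j\le\lambda$, draw $j$ labelings and $j$ random functions from labels to bits. A round is *selected* if, for every $s\le j$, its $s$-th block receives the bit 1 under the $s$-th labeling and function. The new cutter cuts at the ends of selected rounds. It handles one block at a time, so its size is small. Its rate is $2^{-j}$ times that of $Z$.

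**Lemma 2.** *Consider $N$ pairwise distinguishable rounds and put $\nu=N2^{-j}$. If $\nu\ge\lambda^2$, one of them is selected with probability at least $1-2\lambda^{-2}$. If $1/8<\nu\le1/4$, exactly one is selected with probability at least $1/16$.*

*Proof.* Two of the rounds are both selected with probability at most $4^{-j}(1+\lambda^{-20})^j$. So the number $X$ of selected rounds has mean $\nu$, and $\mathbb E[X(X-1)]\le(1+2\lambda^{-19})\nu^2$. Apply Chebyshev's inequality for the first claim, and $\Pr[X=1]\ge\mathbb E X-\mathbb E[X(X-1)]$ for the second. ∎

The next lemma provides distinguishable blocks. It attaches rare sets to single words rather than to pairs, which keeps these sets from growing during the induction.

**Lemma 3.** *Consider a prefix-free set of at most $m$ words, called* keys*, and let $H$ satisfy Hash for all their proper prefixes. Each key has a rare set such that, if $p$ avoids the sets of two different keys, any two blocks beginning with these keys are distinguishable.*

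*Proof.* At each node of the prefix tree of the keys, designate a child with the most leaves below it. The path of a key takes an undesignated edge at no more than $\log_2m$ nodes. Give the key the union of the rare sets of these nodes. Where two keys diverge, at least one takes an undesignated edge, so Hash applies to their common prefix. ∎

### 4.3 Periodic Intervals

Let $\mathcal A(R)$ be the class of words of weight at most $R$. We will pass from $\mathcal A(R)$ to $\mathcal A(RG)$. Fix a power $R\ge G^{10}$ of $G$, and put
$$A=R/G^5,\qquad W_0=R/G.$$

A *root* is a primitive word $v$ with $\|v^4\|<A$. From now on, a word is called *periodic* if it is a factor of $v^\infty$ for a root $v$. All loops of words in $\mathcal A(RG)$ are periodic, since $4RG/K<A$. Let $\mathcal P$ be the class of periodic words in $\mathcal A(RG)$. Let $\mathcal P_s$ contain those of length at most $sK|v|$.

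The *load* of a periodic interval $J$ with $e$ periods is $\mu=\min(e,K)\|v\|$. Lemma 1(b) gives $\|J\|\le\mu\le6\max(\|J\|,A)$.

Take two independent copies of a cutter of size at most $\sigma$ and rate $\sigma/W$, where $\sigma\ge\lambda$ is small and $W\ge W_0$. Their *alternation* $S$ waits for a cut of the first copy, then for a later cut of the second, and so on. It cuts in every interval in which both copies cut. By Lemma 1(c), each copy satisfies
$$\Pr[\text{some cut in }U]\le\sigma^{O(1)}\|U\|/W\tag{1}$$
for every interval $U$.

Let $n\le K\sigma^{O(1)}$ bound the number of states of $S$, including its round counter. The *head* of $J$ consists of its first $n|v|$ positions. Along $J$, the pair (state, position modulo $|v|$) determines the next such pair. If $J$ is longer than its head, these pairs enter a *cycle* whose members all occur in the head.

We call $S$ *spaced* on $J$ if its cuts in $J$ are at least $|v|$ apart. If it is not, both copies cut within two adjacent periods among the first $n+2$. There are at most $\sigma^{O(1)}\mu/\|v\|$ such periods, and $\|v\|/W\le G^{-4}$. Hence
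$$\Pr[S\text{ is not spaced on }J]\le\sigma^{O(1)}G^{-4}\mu/W.\tag{2}$$

Apply Lemma 3 to the rotations of $v$. Call a position of $J$ *bad* if $p$ lies in the rare set of the rotation following it. Let $\beta_J(p)$ be the fraction of bad positions in the set that Lemma 1(c) gives for $v$, $S$ and $t=1$. If $J$ has no complete period, put $\beta_J=0$. Then $\sum_p\beta_J(p)\le\sqrt K\,m^{o(1)}$, and each complete period satisfies
$$\Pr[\text{its first cut exists and is bad}]\le\sigma^{O(1)}\beta_J(p)\|v\|/W.\tag{3}$$

### 4.4 Monitors

A *monitor* for $S$ is nearly silent inside a repetition and raises an alarm after it ends. It uses a small integer $L\ge\lambda^{10}$ and a machine satisfying Hash($\mathcal P_s$) with $sK\ge n$. It has three independent ingredients.

- *Ticks.* Draw a prime $p'\in(L^{10},2L^{10}]$, and include each residue modulo $p'$ in a set independently with probability $1/L$. A cut is a *tick* if its position lies in this set.
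- *Trials.* For each $1\le j\le\lambda$, take $\lambda^2$ independent thinnings by $2^j$. Add one *idle* trial that selects nothing. Arrange these $\lambda^3+1$ trials cyclically.
- *Checksums.* Draw $2\lambda$ labelings, a prime $q\in(\lambda^{20},2\lambda^{20}]$, and random functions $f_1,\dots,f_{2\lambda}$ into $\mathbb Z_q$. The *signature* $(a_1,\dots,a_{2\lambda})$ of a round labels the blocks of its predecessor and of itself, one labeling per block. The checksum of a sequence of rounds is the sum of their products $\prod_sf_s(a_s)$. The very first round contributes 0.

The monitor runs one trial at a time and groups rounds into *segments*. At the end of each round it proceeds as follows.

1. If the segment contains at least $2\lambda^2$ ticks, end the segment and the trial.
2. Otherwise, if the trial selects the round, end the segment. Also end the trial if this was its third or a later segment and its checksum differs from that of the previous segment.
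3. Raise an *alarm* if the trial, or its first or second segment, has just ended.

Apart from the counter modulo $p'$, the size of the monitor is polynomial in $\lambda$ and in the sizes of $S$ and the hash machine. Several monitors can share this counter.

Let $J$ be a periodic interval of weight at most $RG$. If $p$ lies in the rare set of the last $n|v|$ letters of $J$ (all of $J$ if it is shorter), we now also declare all its positions bad and put $\beta_J(p)=1$. We call $J$ *busy* if it has at least $L\lambda^4$ cuts. We call it *tame* if it has no cut or satisfies the following conditions, none of which involves checksums.

- (T1) $S$ is spaced on $J$, and no cut in a complete period is bad.
- (T2) The head has at most $L$ cuts.
- (T3) Any $N\le L\lambda^4$ consecutive cuts in $J$ include between $N/(2L)-\lambda^2$ and $2N/L+\lambda^2$ ticks.
- (T4) If $J$ has more than $3L$ cuts, some trial selects exactly one round of the cycle.

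**Lemma 4.** *(a) The probability that $J$ is not tame is at most*
$$\Big(\frac{\sigma^{O(1)}\mu}{LW}\Big)^2+\frac{\sigma^{O(1)}\mu}{W}\big(\beta_J(p)+L^{-7}\big).$$
*The same bad positions and the same bound can be used for every suffix of $J$.*

*(b) If $J$ is tame, it contains at most $\lambda^4$ alarms, and each segment has at most $L\lambda^3$ cuts in $J$.*

*(c) Suppose that $J$ is tame and busy, and that the next letter breaks the period. With probability at least $1-\lambda^{-10}$ over the checksums, the segment containing this letter ends with an alarm or does not end.*

*Proof.* (a) If (T1) fails, it fails within the first $n+2$ periods, so (2) and (3) bound its probability. If (T1) holds and (T2) fails, each copy cuts in at least $L/3$ of these periods. By (1), Markov's inequality and independence, this contributes the squared term.

Now fix $S$ so that (T1) and (T2) hold. Cuts of $J$ that are at most $L\lambda^4$ cuts apart have at most $L^2\lambda^4$ different distances, since each such pair is a translate of one beginning in the head. With probability $1-O(\lambda^5L^{-8})$, the prime $p'$ divides none of them. Chernoff's bound then gives (T3) except with probability $2m^2e^{-\lambda^2/3}$.

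For (T4), the $s$-th blocks of two rounds of the cycle start either in different states or with different rotations of $v$. By (T1) and Lemma 3, the rounds of the cycle are pairwise distinguishable. There are at most $L$ of them. By Lemma 2, (T4) fails with probability at most $(15/16)^{\lambda^2}$.

These conditional errors total at most $L^{-7}$. They matter only if $J$ has a cut, so (1) completes the bound. Nothing changes for a suffix, because Hash covers suffixes.

(b) By (T3), any $6L\lambda^2$ consecutive cuts include $2\lambda^2$ ticks. This bounds the segments.

One of the first $\lambda^3+1$ trials beginning in $J$ is idle. By (T3), it cannot end within $3L$ cuts of $J$. After it, all rounds and their predecessors lie on the cycle. One of the next $\lambda^3$ trials is the trial of (T4). Its segments have at most $L$ cuts, and all but the first have the same checksum, so it does not end in $J$. Each trial raises at most three alarms, for a total of at most $3(2\lambda^3+2)\le\lambda^4$.

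(c) Suppose that the segment $\Gamma$ in question ends without an alarm. Then $\Gamma$ and its predecessor $\Gamma'$ both run between consecutive selections of one trial and have equal checksums. By (b), $\Gamma'$ and the round before it lie on the cycle. Each trial determines at most one such pair $\Gamma,\Gamma'$, independently of the checksums. Fix one pair.

Let $\varrho$ be the round containing the breaking letter, and compare it with a round $\varrho'$ of $\Gamma'$.

- If their predecessors occupy different places on the cycle, their signatures agree with probability at most $\lambda^{-20\lambda}$.
- Otherwise, the block containing the breaking letter and its counterpart in $\varrho'$ first differ at that letter. Their common prefix is a suffix of $J$ of length at most $n|v|$. By (T1) and Hash, their labels agree with probability at most $\lambda^{-20}$. All $\varrho'$ of this kind have the same signature.

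So, except with probability $2\lambda^{-20}$, the signature of $\varrho$ does not occur in $\Gamma'$. Its monomial then has a coefficient in $[1,m]$ in the difference of the checksums, viewed as a polynomial in the values of the $f_s$. The random choice of $q$ and Schwartz–Zippel bound the probability of equal checksums by $O(\lambda^{-19})$. Sum over the trials. ∎

## 5 Hashing via Induction on the Weight

In Sections 5.1–5.3 we assume Cut($\mathcal A(R)$) and Hash($\mathcal A(R)$). We extend both first to $\mathcal P$ and then to $\mathcal A(RG)$.

### 5.1 Cutting Periodic Words

**Lemma 5.** *Cut($\mathcal P$) holds.*

*Proof.* Let $w$ have root $v$ and weight $R'\in(R,RG]$. Then $R'\le K\|v\|$, and $w$ contains at least $R'/\|v\|-2$ complete periods. Put $N=\lfloor R'/(10W_0)\rfloor$. Take $N$ consecutive groups of $\lceil3W_0/\|v\|\rceil$ complete periods. They comprise fewer than $K$ periods, and each group has weight at least $W_0$ by Lemma 1(b).

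Let $S$ be the alternation of the cutter for weight $W_0$. Outside a rare set, the following hold with probability $1-O(\lambda^{-2})$.

- At least $N/2$ groups contain a cut, by Markov's inequality.
- $S$ is spaced on their union, by (2) and $R'/W_0\le G^2$.
- At most $N/\lambda^3$ of these cuts are bad, by (3), averaging and Markov's inequality.

So the groups contain at least $N/(4\lambda)$ complete rounds without a bad cut. Two blocks of these rounds either begin with different rotations or start at distance $t|v|$ with $0<t<K$. In the second case their clocks differ, once we exclude the primes dividing $|v|$. Hence the rounds are pairwise distinguishable.

Thin $S$ by the largest power of two not exceeding $N/(4\lambda^3)$. The rate becomes $m^{o(1)}/R'$, and Lemma 2 provides a cut in $w$. ∎

### 5.2 From Cutters to Hash Machines

The next two constructions run cutters for several scales together. Let $\sigma_0\ge\lambda$ be a small bound on the sizes of the machines obtained so far and on their factors $\sigma$ in Cut. Choose $k\to\infty$ so slowly that $\sigma_0^{4^k}$ is small, and put
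$$B=\lceil G^{2/k}\rceil,\qquad \sigma=\sigma_0B,\qquad W_i=W_0B^i\quad(0\le i\le k).$$
Then $B$ and $\sigma$ are small, $k\le\lambda$, and $W_k\ge RG$. Let $S_i$ be the alternation of the cutter for weight $W_i$. The hash machine needed to monitor $S_i$ depends only on $\lambda$ and the size of that cutter, so it is fixed before $\sigma_0$ and $k$.

**Lemma 6.** *(a) Hash($\mathcal P_s$) holds for every small $s$.*

*(b) If $\mathcal C\subseteq\mathcal A(RG)$ is closed under factors and Cut($\mathcal C$) holds, then Hash($\mathcal C$) holds.*

*Proof.* We first describe an operation that combines the hashes of the parts of an interval. We then apply it without monitors for (a) and with monitors for (b).

*Combining parts.* Suppose that the input is divided at certain boundaries, some of which are flagged. Let $h$ be a value computed by a restartable component. Split an interval $U$ at the boundaries, and call a part *counted* if it ends at a flagged boundary or is the last part.

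Let $T\ge\lambda^4$ be small, and fix a prime $q\in(\lambda^4,2\lambda^4]$. Draw a prime $r\in(T^8,2T^8]$, a random set $E\subseteq\mathbb Z_r$ of density $T^{-2}$, and random functions $f,g$ into $\mathbb Z_q$. Define
$$h^+(U)=\sum f(c\bmod r)\,g(h(\text{part})),$$
where $c$ is the start of the part. The sum runs over the counted parts from left to right, and stops after the first one with $c\bmod r\in E$.

All applications share $r$ and one position counter modulo $r$, but draw $E,f,g$ afresh. When a part begins, we store only $f(c\bmod r)$ and one bit. So each application multiplies the size by just $\lambda^{O(1)}$.

Let inputs $x,y$ first differ at position $z$. Take an interval in each, both with the same start and both containing $z$. Their parts containing $z$ then also have a common start $c$. Suppose that

> $(*)$ at most $T$ counted parts precede the part containing $z$, and this part is counted in at least one of the two inputs.

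Except with probability $O(1/T)$, three things hold: distinct starts among the first $T^3$ counted parts of both intervals differ modulo $r$, neither sum stops before $c$, and neither sum has more than $T^3$ terms. If $h$ differs on the two parts containing $z$, some monomial therefore occurs exactly once in one sum and not at all in the other. Then $h^+$ differs except with probability $2/q$.

*The hierarchy.* Let $h_0$ be the machine for $\mathcal A(R)$. Obtain $h_i'$ from $h_i$ by using the cuts of $S_i$ as boundaries, all flagged. We define $h_{i+1}$ from $h_i'$ below, and apply $h_k$ to the whole input. Cutters and monitors run from the beginning of the input and are not restarted.

Given $w$, let $V_i$ be its longest suffix of weight at most $W_i$. Let the common prefix of $x$ and $y$ be a suffix of $w$. Outside a rare set, with probability $1-O(k\lambda^{-20})$, each $S_i$ cuts in $V_i$ unless the common prefix is itself a suffix of $V_i$. So the interval containing $z$ that is passed to $h_i$ consists, before $z$, of a suffix of $V_i$.

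In particular, $h_0$ differs on the two inputs except with probability $\lambda^{-20}$, once we exclude the rare set of $V_0$. It remains to establish $(*)$ for each application, with error $O(\lambda^{-3})$. The total error is then $O(k\lambda^{-3})\le1/\lambda$.

*Part (a).* Use the cutters of Lemma 5 and put $h_{i+1}=h_i'$. The word $V_{i+1}$ has load $O(BW_i)$ and $O(sBW_i/\|v\|)$ periods. By (2), $S_i$ is spaced on it except with probability $G^{-4}m^{o(1)}$. By (1), the expected number of periods with a cut is at most $s\sigma^{O(1)}$. Thus $(*)$ holds with the required probability if $T$ is a large constant power of $s\sigma$.

*Part (b).* By (a), we can give each $S_i$ a monitor. Let $L$ be a large constant power of $\sigma$, and put $T=L^3$. There are two modes for obtaining $h_{i+1}$ from $h_i'$.

1. The boundaries are the alarms, all flagged.
2. The boundaries are all segment ends, and the alarms are flagged.

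We compute $h_k$ for all $2^k$ choices of modes. The size is $\sigma_0^{O(k2^k)}L^{O(1)}$, which is small. We need only one successful choice, and will choose it from the runs of the cutters and monitors alone.

Split $V_{i+1}$ by Lemma 1(a). Extend each loop to the right within $w$ as far as its period continues. The number of single letters plus the sum of the loads is at most $BW_i$. Outside a rare set depending only on $w$, averaging gives $\sum_J\beta_J(p)\mu_J\le BW_i/L$. Discard whatever precedes the beginning of the input.

By Lemma 4(a) and (1), with probability $1-O(\lambda^{-3})$ all these loops are tame, and at most $L$ letters and loops contain a cut. Then $V_{i+1}$ has at most $L\lambda^4$ alarms, and at most $L^2\lambda^4$ cuts outside busy loops.

If no loop is busy, mode 1 satisfies $(*)$ for both applications at level $i$. Otherwise, take a busy loop that ends last. The next letter lies at or before $z$ and breaks the period in at least one input. By Lemma 4(c), we may assume that its segment in that input ends with an alarm or does not end.

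If the segment ends before $z$, use mode 1. All cuts after that alarm and before $z$ lie outside busy loops. If it does not end before $z$, use mode 2. The part containing $z$ is then counted in that input and has at most $L\lambda^3+L^2\lambda^4\le T$ cuts before $z$. In both cases $(*)$ holds for both applications. ∎

Lemmas 5 and 6 together give Hash($\mathcal P$).

### 5.3 Cutting Arbitrary Words

**Lemma 7.** *Cut($\mathcal A(RG)$) holds.*

*Proof.* We have Cut and Hash for $\mathcal A(R)\cup\mathcal P$. Choose $k,B,\sigma$ and the $S_i$ anew for these machines. Choose $\gamma\to0$ so slowly that, for $L=\lceil G^{2\gamma}\rceil$, the number $L^\gamma$ eventually exceeds every fixed power of $\sigma$. Note that $L$ is small.

Let $w$ have weight $R'\in(R,RG]$. We proceed in five steps: we define the cutter, decompose $w$, choose a suitable scale, find many well-spread cuts, and thin them.

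*Step 1: The cutter.* Give each $S_i$ a monitor with parameter $L$, all sharing one tick counter. If $W_i\ge R'/L^5$, use the cuts of $S_i$ directly. Otherwise form two cutters, one from every $3\lambda^5$-th tick and one from every $3\lambda^5$-th alarm. Thin both by the largest power of two $2^j\le R'/(L^4W_i)$.

Take the union over all $i$. It has size $\sigma_0^{O(k)}L^{O(1)}$ and rate $m^{o(1)}/R'$, and it depends on $w$ only through $R'$.

*Step 2: Pieces and keys.* After a position of $w$, read the shortest factor of weight $A$. If it is not periodic, it is both the *piece* and the *key* of that position. If it is periodic, it is longer than three copies of its root, so the root length is its least period by Fine–Wilf. In this case the piece is its maximal extension with that period, and the key is the piece together with the next letter. Near the end of $w$, these may be undefined. The keys are prefix-free, and their proper prefixes lie in $\mathcal A(R)\cup\mathcal P$.

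No key is periodic, and the least period of a key is at least a quarter of its length. For a key of the first kind, let $v$ be its prefix whose length is the least period. Then $\|v^4\|\ge A$, so the key is a prefix of $v^4$. For a key $ta$ of the second kind with root $v$, a period of at most $|t|-|v|$ would be a multiple of $|v|$ by Fine–Wilf, and $a$ would continue the period. So its least period exceeds $2|t|/3$, which also shows that it is not periodic.

Split $w$ from the left into consecutive pieces and a remainder of weight less than $A$. From now on, "piece" refers to this splitting. A piece with its next letter contains a key and so is not periodic. This has three consequences.

- Each loop of $w$ meets at most two pieces. Hence the piece weights sum to at most $2R'$, and there are at most $2G^6$ pieces.
- A block containing a piece and its next letter contains the key of its own start.
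- Each key occurs at most $8G^6$ times in $w$. Indeed, each occurrence covers the last letter of a piece, and at most four occurrences cover a given letter.

Call a position *unusable* if $p$ lies in the rare set of its key from Lemma 3, or divides its distance to another position with the same key. For each position these primes form a rare set. Two blocks that start at different usable positions and contain their keys are distinguishable.

*Step 3: The scale.* Group consecutive pieces, closing a group once its weight reaches $W_0$. The *targets* of scale $W_0$ are the closed groups. For $W=2W_0,4W_0,\dots$, the targets of scale $W$ are the pieces of weight at least $W$, which are periodic. Let $N(W)$ count the targets of scale $W$.

Subadditivity gives $R'\le2W_0+3\sum_WW N(W)$, so some scale has $WN(W)\ge R'/(4\lambda)$. Choose $W$ maximizing $N(W)W^{1+\gamma}$, and put $N=N(W)$. Then
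$$NW^{1+\gamma}\ge R'W_0^\gamma/(4\lambda),\qquad\text{and hence}\qquad R'\le4\lambda LNW.\tag{4}$$
Moreover, for every $t>0$,
$$\#\{\text{pieces of weight at least }t\}\le16\lambda N(W/t)^{1+\gamma}.\tag{5}$$
For $t\ge2W_0$ this follows from maximality. For smaller $t$ it follows from the bound $2R'/t$ and (4).

Take $i$ with $W_i\le W<BW_i$. The cutter underlying $S_i$ has rate $\sigma/W$, and each target has a prefix of weight $W_i$ in $\mathcal A(R)\cup\mathcal P$. If $W_i\ge R'/L^5$, a single target finishes the proof. Otherwise, (4) gives
$$N\ge R'/(L^2W_i)\ge L^3.\tag{6}$$

*Step 4: Ticks or alarms.* Below, we exclude rare sets depending only on $w$, and a constant number of events of probability $O(\lambda^{-2})$.

By averaging and Markov's inequality, at least $N/2$ targets contain a cut of $S_i$. Choose one cut in each. Two of these agree modulo $p'$ with probability $O(\lambda L^{-10})$. By Chebyshev's inequality, at least $N/(4L)$ are ticks.

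By (1), the probability that some nonperiodic piece has two cuts is at most $2G^6\sigma^{O(1)}G^{-8}$. We exclude this event and call these pieces tame.

For the periodic pieces, we sum Lemma 4(a). Cap its first term at 1 and group the pieces by powers of two in weight. By (5), the first terms contribute at most $\sigma^{O(1)}NL^{-1-\gamma}$. By (4) and averaging, the second terms contribute at most $\sigma^{O(1)}NL^{-6}$. By the choice of $\gamma$ and Markov's inequality, at most $N/(L\lambda^{18})$ pieces are not tame.

We now choose a set $Z$ of cuts, and let $M$ be the number of pieces meeting it.

- Suppose that fewer than $N/(L\lambda^8)$ tame pieces are busy. Let $Z$ be the ticks, so that $M\ge N/(4L)$. By (T3), a tame piece that is not busy has at most $\lambda^5$ ticks.
- Otherwise, let $Z$ be the alarms. Consider the tame busy pieces other than the last. By Lemma 4(c) and Markov's inequality, for at least half of them the segment containing the next letter cannot end without an alarm. By Lemma 4(b), it ends no later than the next tame busy piece. These alarms lie in different pieces, so $M\ge N/(L\lambda^9)$. Every tame piece has at most $\lambda^4$ alarms.

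In both cases $M\ge N/(L\lambda^9)$, and at most $M/\lambda^7$ pieces contain more than $\lambda^5$ elements of $Z$.

*Step 5: Thinning.* Apply Lemma 1(c) to each piece, with $t=\lambda^5$ and the size of $S_i$ together with its monitor and tick counter. This gives $R'm^{o(1)}$ positions, independent of $p$, that include the first $\lambda^5$ elements of $Z$ in every piece. Each is a cut with probability at most $2\sigma/W$. By (4), averaging and Markov's inequality, at most $N/(L\lambda^{18})$ of them are unusable cuts.

Remove the pieces that contain an unusable element of $Z$ or more than $\lambda^5$ elements. There are at most $2M/\lambda^7$ such pieces. The others form at most $2M/\lambda^7+1$ intervals and contain at least $M/2$ elements of $Z$. A round of the corresponding cutter from Step 1 spans $3\lambda^6$ elements. So the number of complete rounds in these intervals is at least
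$$\frac{M}{6\lambda^6}-2\Big(\frac{2M}{\lambda^7}+1\Big)\ \ge\ \frac{M}{\lambda^7}\ \ge\ \frac{N}{L\lambda^{16}}\ \ge\ \lambda^22^j,$$
where the last step uses (6).

Each block of these rounds starts at a usable position and contains a piece with its next letter. By Step 2, the rounds are pairwise distinguishable. Lemma 2 provides a cut in $w$, and the total error is $O(\lambda^{-2})\le1/\lambda$. ∎

### 5.4 Completing the Induction

*Proof (of Theorem 2).* We begin with $R=G^{10}=\sqrt K$. In $\mathcal A(R)$, weight equals length by Lemma 1(a).

For Cut at weight $W$, cut whenever the clock lies in a random set of density $\min(1,\lambda/W)$. For Hash, add up a random function of the clock and the current letter modulo $2\lambda$, stopping after the clock first takes a randomly chosen value. The first differing letter is included with probability at least $1-K^{-1/2}$. No clock value is used twice, so the sums then agree with probability $1/(2\lambda)$.

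Lemmas 5, 6 and 7, followed by Lemma 6(b) for $\mathcal C=\mathcal A(RG)$, carry both properties from $R$ to $RG$. After at most $20/\varepsilon$ steps we have $R\ge m$. Since the number of steps is constant, sizes remain small and exceptional sets remain rare. Thus Hash holds for all words of length at most $m$.

Now draw $p$ uniformly from the primes in $(K,2K]$. It lies in a given rare set with probability $K^{-1/2}m^{o(1)}\le1/\lambda$. To separate a word from its proper prefixes, also count the length modulo a random prime in $(\lambda^3,2\lambda^3]$. The resulting DFA has at most $m^{2\varepsilon}$ states and collision probability at most $2/\lambda$.

It remains to obtain a polynomially small error. Suppose that no $c>0$ works for the exponent $2\varepsilon$. Then there are $m_1<m_2<\cdots$, with suitable alphabets, for which error $m_j^{-1/j}$ is unattainable. But some admissible function $\lambda$ satisfies $\lambda(m_j)\ge2m_j^{1/j}$ for all $j$, which contradicts the bound just proved. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

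## 6 Conclusion

We have shown that finite automata with subpolynomially many states can hash words universally. Consequently, the worst-case size needed for two-bound learning with a small tolerance lies between $\exp(\Omega(\sqrt{\log m}))$ and $m^{o(1)}$, independently of the amount of data. This also limits the method. Under the hypotheses of Theorem 1(b), a smallest solution can reproduce the true labels only if they are already consistent with a DFA of size $m^\varepsilon$.

Three questions remain. First, our proof gives no useful rate for the $o(1)$ term, and the gap to the lower bound is open. Second, our automata rely on resets, and we do not know whether permutation automata can achieve the same bound. Third, the construction is asymptotic, and a version that is useful at practical word lengths would need new ideas.
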